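\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{How Many Seeds Does Majority Opinion Diffusion Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In majority opinion diffusion, some seed nodes of a graph start with an opinion, each correct independently with probability $1/2+\epsilon$. Every other node permanently adopts the majority opinion of the neighbors that reach it first, breaking ties with a fair coin. Earlier worst-case guarantees that the final majority is correct assume a constant fraction of seeds. We study how many seeds are really needed, for fixed $\epsilon$.

For random seeds in $n$-node graphs of maximum degree at most $\Delta$, where $3\le\Delta=o(n)$, we prove that the critical seeding probability is
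\[
2^{-(1+o(1))\sqrt{2\log_2 (n/\Delta)}}.
\]
Above it, every such graph reaches a correct majority with high probability. Below it, as long as the expected number of seeds diverges, there is a graph in which one seed is likely to decide the opinion of almost everybody. Thus $n^{1-o(1)}$ random seeds can be no better than one, even in a tree of maximum degree three.

If the seeds may be chosen and the graph is connected, then $\mathcal{O}(\Delta)$ seeds suffice for any fixed error probability, and $\sqrt{n}\,\mathrm{polylog}\,n$ seeds suffice whatever the degrees are. A polynomial dependence cannot be avoided: for all large $n$ we construct a connected graph in which every nonempty set of at most $n^{1/40}$ seeds contains a dictator.
\end{abstract}

\section{Introduction}

When a new product or practice appears, only a few people have first-hand experience of it. Everybody else hears about it from acquaintances. If the early adopters are more often right than wrong, one may hope that the majority of the population ends up right as well. The network can defeat this hope by giving a few early adopters most of the audience.

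Alon, Feldman, Lev, and Tennenholtz~\cite{AFLT} and Zehmakan~\cite{Z} studied this question for the majority rule, and gave conditions on the network under which the correct opinion prevails. In both works a constant fraction of the population consists of early adopters. This is far more than the information itself requires. If the early adopters could be polled directly, a constant number of them would give the right answer with any desired confidence.

We ask how many early adopters are needed when their opinions must travel through an arbitrary network. The answer depends greatly on whether they are placed at random or by someone who knows the network.

\subsection{Our Contribution}

\paragraph{The model.} We use the process of~\cite{Z}. Let $G$ be an $n$-node graph and let $S$ be a set of \emph{seeds}. Each seed is independently white (correct) with probability (w.p.) $1/2+\epsilon$ and black otherwise. The other nodes start uncolored. In every round, each uncolored node with a colored neighbor takes the majority color of its colored neighbors, using a private fair coin in case of a tie. Colors never change afterwards.

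The attacker \emph{wins in $t$ rounds} if after round $t$ there are at least as many black nodes as white ones. When $t$ is not mentioned, we mean the end of the process. For an \emph{$(\alpha,\epsilon)$-weak attacker}, every node joins $S$ independently w.p.\ $\alpha$. We also consider the setting where a defender chooses $S$ before the colors are drawn.

\begin{definition}[dictator]
A seed $s\in S$ is a \emph{$\gamma$-dictator} if there is a set of at least $(1-\gamma)n$ nodes which all end with the color of $s$, for every coloring of $S$ and every outcome of the coins.
\end{definition}

If there is a $\gamma$-dictator with $\gamma<1/2$, then the attacker wins w.p.\ $1/2-\epsilon$, exactly as if there were a single seed.

\paragraph{Random seeds.} Our first theorem locates the threshold for $\alpha$, including the leading constant in the exponent. Logarithms are to base two, and a.a.s.\ means with probability tending to one as $n\to\infty$.

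\begin{theorem}\label{thm:random}
Fix $\epsilon\in(0,1/2)$ and $\eta\in(0,1)$. Let $\alpha=\alpha(n)\in(0,1/2)$, and let $\Delta=\Delta(n)\ge3$ be integers with $N:=n/\Delta\to\infty$.
\begin{enumerate}
\item[(a)] If $\log(1/\alpha)\le(1-\eta)\sqrt{2\log N}$, then an $(\alpha,\epsilon)$-weak attacker wins in $t$ rounds w.p.\ $o(1)$, uniformly over all $t$ and all $n$-node graphs of maximum degree at most $\Delta$.
\item[(b)] If $\log(1/\alpha)\ge(1+\eta)\sqrt{2\log N}$ and $\alpha n\to\infty$, then there are connected $n$-node graphs of maximum degree at most $\Delta$ in which the random seed set a.a.s.\ contains an $o(1)$-dictator. On these graphs the attacker wins w.p.\ $1/2-\epsilon\pm o(1)$. If $\Delta$ is bounded, they are trees of maximum degree three.
\end{enumerate}
\end{theorem}

For example, $n/\log^{100}n$ random seeds are enough in every bounded-degree graph, but $n^{0.99}$ are not. The threshold comes from a metric fact. A node of degree at most $m$ can lie in the $m$-node balls of at most $2^{(1/2+o(1))\log^2m}$ other nodes, and trees whose paths double in length at each level attain this bound.

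\paragraph{Chosen seeds.} Knowing the network changes the picture. In bounded-degree graphs the required number of seeds drops from $n^{1-o(1)}$ to a constant. Moreover, every connected graph can be protected, with no assumption on degrees or expansion.

\begin{theorem}\label{thm:chosen}
Fix $\epsilon\in(0,1/2)$, and let $G$ be a connected graph with $n\ge2$ nodes and maximum degree $\Delta$.
\begin{enumerate}
\item[(a)] For every integer $1\le k\le n$, there is a set of at most $k$ seeds for which the attacker wins w.p.\ at most $\exp(-\epsilon^2k/(6\Delta))$.
\item[(b)] If $n\ge n_0(\epsilon)$, there is a set of at most $\sqrt n\,(\log n)^{\mathcal{O}(1/\epsilon)}$ seeds for which the attacker wins w.p.\ at most $1/n$.
\end{enumerate}
\end{theorem}

\paragraph{Dictatorial networks.} One might expect that the factor $\Delta$ can be removed. A node of high degree seems to help the defender, who can make it reliable by seeding many of its neighbors. Our last theorem shows that this expectation is false.

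\begin{theorem}\label{thm:dictator}
For every sufficiently large integer $k$ and every $n\ge k^{40}$, there is a connected $n$-node graph of maximum degree at most $k^{40}$ in which every nonempty set of at most $k$ seeds contains a $(2/k)$-dictator.
\end{theorem}

Fix $\epsilon$ and an error probability smaller than $1/2-\epsilon$. For large $\Delta\le n$, the worst-case number of chosen seeds in connected graphs is thus between $\Omega(\Delta^{1/40})$ and $\mathcal{O}(\Delta)$. Without a degree bound, it is between $\Omega(n^{1/40})$ and $n^{1/2+o(1)}$. We have not optimized the constant $40$, and we do not determine the exact exponents.

\subsection{Related Work}

Alon et al.~\cite{AFLT} introduced a one-round model of this kind together with its iterative version. For a constant fraction of seeds, they proved that sublinear maximum degree suffices in the one-round model when the colors are random. Their conjecture comparing the two versions was refuted by Panagiotou and Reisser~\cite{PR}.

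The closest result to Theorem~\ref{thm:random} is due to Zehmakan~\cite{Z}. For constant $\alpha$ and $\mu>1/\sqrt n$, he showed that a weak attacker wins w.p.\ at most $\mu$ if $\Delta\le Cn/((\log n)^{C'}\log(4/\mu))$. The exponent $C'$ exceeds $1/\alpha$, so this bound would be vacuous already at $\alpha=1/\log n$. We borrow his device of treating nodes with many seed neighbors as white.

Golub and Jackson~\cite{GJ} and Mossel, Neeman, and Tamuz~\cite{MNT} studied aggregation under averaging and majority dynamics when everybody starts with a signal. Banerjee, Breza, Chandrasekhar, and Mobius~\cite{BBCM} extended averaging to sparse signals. They related the influence of a seed to its Voronoi cell and gave a network in which essentially one signal is aggregated. Dictatorship through a large Voronoi cell is therefore their observation. Theorem~\ref{thm:random} finds the seed density up to which it can occur. Theorem~\ref{thm:dictator} needs a different mechanism, since the defender can place many seeds at equal distance from most nodes.

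Seed selection is usually studied with the aim of reaching many nodes~\cite{KKT}. For that objective, Akbarpour, Malladi, and Saberi~\cite{AMS} showed in random network models that a few extra random seeds can make up for ignorance of the network. Our results show that no such statement holds for correctness in the worst case.

Theorem~\ref{thm:chosen} uses approximately stable committees, whose existence was proved by Jiang, Munagala, and Wang~\cite{JMW} and sharpened by Charikar et al.~\cite{CLRVW}. Part (a) follows quickly from their theorem. A version for graph distances with an additional logarithmic factor appears in the work of Thorup and Zwick~\cite{TZ}. Theorem~\ref{thm:dictator} uses a recursion of Hirt and Maurer~\cite{HM}, and the combination of hashing and bit tests familiar from group testing, cf.~\cite{CM}.

\subsection{Preliminaries}

\paragraph{Graph definitions.} Graphs $G=(V,E)$ are finite, simple, and undirected. We write $d(x,y)$ for the distance, $d(x,S)=\min_{s\in S}d(x,s)$, and $\hat N_r(x)=\{y:d(x,y)\le r\}$ for the ball of radius $r$.

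\paragraph{Model definitions.} We encode white, black, and uncolored by $+1$, $-1$, and $0$. Node $x$ is colored in round $d(x,S)$. Its \emph{informants} are the nodes on shortest paths from $x$ to its nearest seeds, including $x$. The color of $x$ is a monotone function of the colors of its seed informants and the coins of its other informants. In particular, a node with a unique nearest seed takes the color of that seed.

\paragraph{Some inequalities.} The first is the tail bound for read-$\kappa$ families, cf.~\cite{GLSS}.

\begin{lemma}\label{lem:read}
Let $Y$ be a sum of at most $n$ functions $Y_i$, with values in $[-1,1]$, of a family of independent random variables. If each variable is an argument of at most $\kappa$ of the functions, then $\Pr[Y\le\E[Y]-a]\le\exp(-a^2/(2\kappa n))$ for all $a>0$.
\end{lemma}
\begin{proof}
Finner's generalized H\"older inequality~\cite{F} and Hoeffding's lemma give
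\[
\E\big[e^{\lambda(\E Y-Y)}\big]\le\prod_i\E\big[e^{\kappa\lambda(\E Y_i-Y_i)}\big]^{1/\kappa}\le e^{\lambda^2\kappa n/2}.
\]
Apply Markov's inequality with $\lambda=a/(\kappa n)$.
\end{proof}

The second is noted in~\cite{Z}, and we include a proof.

\begin{lemma}\label{lem:bias}
For a fixed seed set, every node that gets colored is white w.p.\ at least $1/2+\epsilon$.
\end{lemma}
\begin{proof}
A tie can be broken fairly by copying a uniformly random neighbor from the previous round. Make these choices in advance and fix them. The color of a node is then a monotone function of the seed colors, and it flips when all of them flip. Let $h(p)$ be its probability of being white when each seed is white w.p.\ $p$. Then $h(1/2)=1/2$. The Moore--Shannon inequality~\cite{MS} for monotone Boolean functions states that $p(1-p)h'(p)\ge h(p)(1-h(p))$. Hence $\ln\frac{h(p)}{1-h(p)}-\ln\frac p{1-p}$ is nondecreasing, and $h(p)\ge p$ for $p\ge1/2$.
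\end{proof}

\paragraph{Assumptions.} Throughout, $\epsilon\in(0,1/2)$ is fixed. In asymptotic arguments the growing parameter is taken to be sufficiently large.

\section{Random Seeds}

To prove Theorem~\ref{thm:random}, we first bound the number of nodes that can have a given node among their $m$ nearest. For a node $y$, let $C_m(y)$ be the set of nodes $x$ in its component such that $|\hat N_{d(x,y)}(x)|\le m$.

\begin{lemma}\label{lem:count}
There is a function $Q(m)=2^{\frac12\log^2m+\mathcal{O}(\log m\log\log m)}$ such that $|C_m(y)|\le Q(m)$ for every $m\ge4$, every graph, and every node $y$ of degree at most $m$.
\end{lemma}
\begin{proof}
Let $X_r$ be the set of nodes of $C_m(y)$ at distance $r$ from $y$, and let $a_r=|X_r|$. Then $a_0=1$, $a_1\le m$, and $a_r=0$ for $r\ge m$.

Suppose that $x\in X_s$ and $1\le r\le s\le2r$. Let $z$ be the node at distance $r$ from $y$ on a shortest path from $y$ to $x$. Since $\hat N_r(z)\subseteq\hat N_s(x)$, we have $z\in X_r$. Moreover, $x$ lies in $\hat N_r(z)$, which has at most $m$ nodes. Therefore
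\begin{equation}\label{eq:double}
a_r+a_{r+1}+\dots+a_{2r}\le m\,a_r .
\end{equation}

Put $L=\log m$ and $\lambda=\log(2-1/L)\ge1-1/L$. Let $r_0=1$, and let $r_{j+1}$ minimize $a_s$ over the integers $s\in[(2-1/L)r_j,\,2r_j]$. There are at least $r_j/L$ such integers, and $r_j\ge2^{\lambda j}$. So \eqref{eq:double} gives $a_{r_{j+1}}\le Lm2^{-\lambda j}a_{r_j}$. If $r_j<m$, then $j\le L/\lambda\le2L$, and
\[
a_{r_j}\le mL^j\,2^{jL-\lambda j(j-1)/2}\le m^2L^{2L}\,2^{L^2/(2\lambda)}\le m^3L^{2L}\,2^{L^2/2}.
\]
The intervals $[r_j,2r_j]$ cover all positive integers. Applying \eqref{eq:double} to each of them yields $|C_m(y)|\le1+(2L+1)m^4L^{2L}2^{L^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(a)]
Let $m=\lceil2^{(1-\eta/2)\sqrt{2\log N}}\rceil$. Then
\begin{equation}\label{eq:m}
m=N^{o(1)},\qquad \alpha m\ge m^{\eta/2},\qquad Q:=Q(m)\le N^{1-\eta/2}.
\end{equation}
Call a node \emph{light} if its degree is at most $m$, and \emph{heavy} otherwise. Let $K_x$ be the largest ball around $x$ with at most $m$ nodes. Let $D_x$ consist of $x$ and all neighbors of light nodes of $K_x$.

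We have $K_x\subseteq D_x$. Indeed, a node of $K_x\setminus\{x\}$ has a neighbor $y$ closer to $x$, and $y$ is light because all its neighbors lie in $K_x$. Also, $y\in K_x$ implies $x\in C_m(y)$. By Lemma~\ref{lem:count}, every node thus belongs to at most $1+\Delta Q\le2\Delta Q$ of the sets $D_x$.

Let $\mathcal{E}_x$ be the event that both of the following hold.
\begin{itemize}
\item Every heavy node of $K_x$ has more white than black seeds among its neighbors.
\item If $K_x$ is not the whole component of $x$, then there is a seed in $K_x$ or adjacent to it.
\end{itemize}
By the exponential moment bound, a given heavy node violates the first condition w.p.\ at most $(1-\alpha+\alpha\sqrt{1-4\epsilon^2})^m\le e^{-2\epsilon^2\alpha m}$. By maximality of $K_x$, the second fails w.p.\ at most $e^{-\alpha m}$. So $\mathcal{E}_x$ fails w.p.\ at most $\beta:=(m+1)e^{-2\epsilon^2\alpha m}$, and \eqref{eq:m} shows that $\beta=o(\alpha)$.

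The \emph{data} of a node are its initial value and its coin. The data of different nodes are independent. Let $\chi_x$ be the value of $x$ after round $t$. We claim that two outcomes in $\mathcal{E}_x$ with the same data on $D_x$ give the same $\chi_x$.

This is clear if $K_x$ is the whole component. If $K_x$ contains a seed, then it contains all informants of $x$, and the claim is again clear. Otherwise, write $K_x=\hat N_r(x)$, so that $x$ is colored in round $r+1$. After round one, each light node of $K_x$ has the same value in both outcomes, and each heavy node of $K_x$ is white. These values and the coins in $K_x$ determine the value of $x$ for the next $r$ rounds. This proves the claim.

Hence there is a function $Y_x\in\{-1,0,1\}$ of the data on $D_x$ which equals $\chi_x$ on $\mathcal{E}_x$. Node $x$ is colored by round $t$ w.p.\ at least $\alpha$, so Lemma~\ref{lem:bias} gives $\E[Y_x]\ge2\epsilon\alpha-2\beta\ge\frac32\epsilon\alpha$. By Lemma~\ref{lem:read} and \eqref{eq:m},
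\[
\Pr\Big[\sum_xY_x\le\epsilon\alpha n\Big]\le\exp\Big(-\frac{\epsilon^2\alpha^2N}{16Q}\Big)=o(1).
\]
By Markov's inequality, at least $\epsilon\alpha n/2$ of the events $\mathcal{E}_x$ fail w.p.\ at most $2\beta/(\epsilon\alpha)=o(1)$. Outside these two exceptional events, $\sum_x\chi_x>0$ and the attacker loses.
\end{proof}

\paragraph{Tightness.} Inequality \eqref{eq:double} suggests how to build an extremal example: the distance from the root should double between consecutive branchings. In the resulting tree, every node finds the root among its few nearest nodes.

\begin{lemma}\label{lem:tree}
Let $L$ be a large integer and $J=L-\lceil4\log L\rceil$. For every integer $1\le\nu\le2^{J^2/2}$ there is a $\nu$-node tree of maximum degree at most three, with a root $o$ of degree at most two, such that every node $x$ satisfies
\[
|\hat N_{d(x,o)+3L}(x)|\le2^L/L .
\]
\end{lemma}
\begin{proof}
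For $0\le j<J$, a \emph{piece of type $j$} is a complete binary tree of depth $J-j$ with a path of length $\ell_j=(6\cdot2^j-1)L$, called a \emph{leg}, hanging from each leaf. It has at most $2^{J-j}(\ell_j+2)\le6L2^J$ nodes. Start with a piece of type $0$ rooted at $o$. For $j<J-1$, make the lower end of each leg of type $j$ the root of a new piece of type $j+1$. The resulting tree has $2^{J(J+1)/2}$ leaves.

A node in the binary part of a piece of type $j$ has depth at most
\begin{equation}\label{eq:depth}
L+\sum_{i<j}(\ell_i+L)=\ell_j-4L .
\end{equation}
Fix $x$ and a root-to-leaf path $\pi$ through $x$. Let $y$ be in the ball in the statement, and let $a$ be the lowest common ancestor of $x$ and $y$. Then $a\in\pi$ and
\[
d(a,y)\le d(a,o)+3L .
\]
If $a$ is in the binary part of a piece, then \eqref{eq:depth} shows that $y$ is in that piece. Otherwise $a$ is on a leg. Then either $y$ is on the same leg, or the displayed inequality also holds for the lower end of the leg, and $y$ is in the piece rooted there. In all cases, $y$ lies in one of the $J$ pieces that $\pi$ traverses. The ball therefore has at most $6L^22^J\le2^L/L$ nodes.

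Deleting leaves preserves the property, so every smaller size is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}(b)]
Let $L=\lfloor\log(1/\alpha)\rfloor$, so that $1/2<\alpha2^L\le1$ and $L\to\infty$. Since $\log N\le(L+1)^2/(2(1+\eta)^2)$, Lemma~\ref{lem:tree} provides trees of every size up to $4^LN$. Call a node $x$ of such a tree \emph{clear} if its ball from Lemma~\ref{lem:tree}, taken within the tree, contains no seed. Each node is clear w.p.\ at least $1-1/L$. Let $K=\lfloor\min(L,\alpha n)^{1/4}\rfloor$. Then $K\to\infty$ and $K2^L=o(n)$.

\emph{Case 1: $\Delta\le4^L$.} Choose an integer $b$ with $K2^L\le L2^b<2K2^L$, so $b\le L$. Let $U$ be a complete binary tree of depth $b$ with a path of length $L$ hanging from each leaf. Then $K2^L\le|U|\le4K2^L$. As $n\le4^LN$, we can join the root of $U$ by an edge to the root $o$ of a tree from Lemma~\ref{lem:tree} with $n-|U|$ nodes. The result is a tree of maximum degree three, and all of $U$ is within distance $3L$ of $o$.

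The set $U$ contains no seed w.p.\ at most $e^{-K/2}$. The expected number of pairs of seeds on the same level of $U$ is at most $\alpha^2|U|2^b\le8K^2/L=o(1)$. So a.a.s.\ one seed $s\in U$ is strictly closer to $o$ than all other seeds in $U$. It is then the unique nearest seed of every clear node. By Markov's inequality, a.a.s.\ all but $o(n)$ nodes are clear, and $s$ is an $o(1)$-dictator.

\emph{Case 2: $\Delta>4^L$.} Take disjoint sets $U_1,\dots,U_{K^3}$ of \emph{hubs}, each of size $\lceil2^L/K^2\rceil$, and $c=\min(\Delta,\lfloor\alpha n\rfloor)$ trees from Lemma~\ref{lem:tree}. Give each tree its own \emph{gadget}, with nodes $z_1,\dots,z_{K^3}$. Node $z_i$ is adjacent to all of $U_i$ and is joined to the root of the tree by $2^i$ internally disjoint paths of length two, whose middle nodes also belong to the gadget.

A gadget has at most $2^{L/2}$ nodes, so hubs and gadgets account for $o(n)$ nodes in total. Divide the remaining nodes as evenly as possible among the trees. Each tree then has at most $\lceil n/c\rceil\le4^LN$ nodes, as required. Hubs have degree $c\le\Delta$, and all other degrees are at most $4^L$.

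There is no seed among the hubs w.p.\ at most $e^{-K/2}$, and some $U_i$ contains two seeds w.p.\ at most $K^3(2/K^2)^2=o(1)$. Suppose that neither happens, and let $s$ be the seed in the set $U_i$ of largest index that has one.

Consider a clear node $x$ whose gadget has no seed. Its nearest seeds are the seeded hubs, and all shortest paths to them pass through the root $o$ of its tree. In round three, $o$ receives $2^i$ votes for the color of the seed in $U_i$, for each $U_i$ containing a seed. As $2^i>\sum_{j<i}2^j$, node $o$ takes the color of $s$, and so does $x$. A gadget contains a seed w.p.\ at most $2^{-L/2}$. By Markov's inequality, a.a.s.\ this argument covers all but $o(n)$ nodes.

In both cases the dictator is determined by the seed set alone. It is therefore black w.p.\ $1/2-\epsilon$.
\end{proof}

\section{Chosen Seeds}

In this section we prove Theorem~\ref{thm:chosen}. Our starting point is the following result on elections~\cite[Theorem~2]{CLRVW}; see also~\cite{JMW}. Suppose that each voter ranks the candidates linearly. Then for every positive integer $k$ there is a nonempty committee of at most $k$ candidates such that no candidate is preferred to all of its members by more than a $10/k$ fraction of the voters.

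Let the nodes be both voters and candidates, and let each voter rank the candidates by distance, with ties broken arbitrarily. This gives the following statement.

\begin{lemma}\label{lem:committee}
In every connected $n$-node graph and for every integer $1\le k\le n$, there is a nonempty set $A$ of at most $k$ nodes such that every node $w$ satisfies $|\{x:d(x,w)<d(x,A)\}|\le10n/k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chosen}(a)]
Take $S=A$. A non-seed is an informant of at most $10n/k$ nodes. If a seed $s$ is an informant of $x\ne s$, then so is some non-seed neighbor of $s$. Hence every seed color and every coin affects at most $1+10\Delta n/k\le11\Delta n/k$ final colors. By Lemma~\ref{lem:bias}, the sum of the final colors has expectation at least $2\epsilon n$. By Lemma~\ref{lem:read}, it is nonpositive w.p.\ at most $\exp(-2\epsilon^2k/(11\Delta))$.
\end{proof}

When degrees are large, a member of $A$ may control many nodes through many different neighbors. For part (b), we replace $A$ by a set in which no member is indispensable, and then discard the members that are too influential.

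\begin{proof}[Proof of Theorem~\ref{thm:chosen}(b)]
Put $\delta=\epsilon/8$, $\theta=\lceil\log n\rceil^2$, $I=\lceil1/\delta\rceil$, and $M_i=\lceil\sqrt n\rceil\theta^{3i}$. Apply Lemma~\ref{lem:committee} with $k=M_I\le\delta n$, and let $B_x=\hat N_{d(x,A)}(x)$.

There is an $i\in\{1,\dots,I\}$ such that at most $\delta n$ nodes have $M_{i-1}<|B_x|<M_i$. Let $M=M_i$. Call $x$ \emph{narrow} if $|B_x|\le M/\theta^3$, and \emph{wide} if $|B_x|\ge M$.

\emph{Step 1: Proxies.} We assign a \emph{proxy} $p(x)\in V$ to all but $3\delta n$ nodes $x$. Writing $Q_x=\{w:d(x,w)<d(x,p(x))\}$, the assignment will satisfy:
\begin{enumerate}
\item[(i)] there are at most $3k$ distinct proxies;
\item[(ii)] each node is the proxy of at most $23n/M$ nodes;
\item[(iii)] $\sum_x|Q_x|\le11nM/\theta^3$.
\end{enumerate}

For the narrow nodes, fix a shortest-path forest rooted at $A$. A \emph{branch} is the subtree rooted at a child of a root. By Lemma~\ref{lem:committee}, it has at most $10n/k$ nodes. Greedily divide the branches of each root into groups of at most $20n/k$ nodes, so that all but at most one of these groups have at least $10n/k$ nodes. There are at most $2k$ groups in total. In each group, make the top node of one branch the proxy of all narrow nodes of the group. Then $d(x,p(x))\le d(x,A)+1$, so $Q_x\subseteq B_x$. Thus narrow nodes contribute at most $nM/\theta^3$ to the sum in (iii).

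For the wide nodes, repeat the following as long as at least $\delta n$ of them lack a proxy. Choose a node not yet chosen in this phase, and make it the proxy of exactly $\lceil2n/M\rceil$ unserved wide nodes $x$ whose balls $B_x$ contain it.

This step is always possible. Since some nodes are unserved, fewer than $M/2$ nodes have been chosen so far. So each unserved wide node has at least $M/2$ unchosen nodes in its ball. By averaging, some unchosen node lies in at least $\delta M/2\ge\lceil2n/M\rceil$ of these balls.

The phase chooses at most $M/2+1\le k$ nodes, and each serves at most $3n/M$ wide nodes. For a wide node $x$ with a proxy, every $w\in Q_x$ has $d(x,w)<d(x,A)$. By Lemma~\ref{lem:committee}, wide nodes therefore contribute at most $10n^2/k\le10nM/\theta^3$ to the sum in (iii). This proves (i)--(iii). The nodes without a proxy are those that are neither narrow nor wide, some members of $A$, and fewer than $\delta n$ wide nodes.

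\emph{Step 2: Discarding influential seeds.} Start with the set $S$ of all proxies. Say that a node $x$ with a proxy is \emph{exposed} to $s\in S$ if some $w\in Q_x$ is adjacent to $s$ and has fewer than $\theta$ neighbors in the current set $S$. While more than $n/\theta$ nodes are exposed to some $s\in S$, delete $s$. The sets $Q_x$ stay fixed throughout.

At each deletion, charge one witnessing pair $(x,w)$ for every exposed node $x$. A pair is charged fewer than $\theta$ times, because each charge removes one of the fewer than $\theta$ remaining neighbors of $w$ in $S$. By (iii), the number of deletions is at most
\[
\frac{\theta\cdot11nM/\theta^3}{n/\theta}=\frac{11M}{\theta}.
\]
By (ii), at most $253n/\theta\le\delta n$ nodes lose their proxy. The set $X$ of nodes whose proxy survives thus has size at least $(1-4\delta)n=(1-\epsilon/2)n$. We use the final set $S$ as the seed set. It is nonempty, and $|S|\le3k=\sqrt n\,(\log n)^{\mathcal{O}(1/\epsilon)}$.

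\emph{Step 3: The error probability.} Call a node colored in round one \emph{thick} if it has at least $\theta$ seed neighbors, and \emph{thin} otherwise. Consider the modified process in which all thick nodes turn white, and let $\chi'_x$ be its final colors. By Hoeffding's inequality, it differs from the true process w.p.\ at most $ne^{-2\epsilon^2\theta}$. By monotonicity and Lemma~\ref{lem:bias}, $\E[\chi'_x]\ge2\epsilon$.

Let $x\in X$. Since $p(x)\in S$, all non-seed informants of $x$ lie in $Q_x$. So $\chi'_x$ depends on the color of a seed $s$ only if $x=s$ or $x$ is exposed to $s$.

Now consider the coin of a non-seed $w$. If $w$ has no thin informant, then $w$ is always white and its coin is irrelevant. Otherwise, let $s$ be a seed adjacent to a thin informant of $w$. Every $x\in X$ that has $w$ as an informant is then exposed to $s$.

Hence each seed color and each coin affects at most $2n/\theta$ of the variables $\chi'_x$ with $x\in X$. Their sum has expectation at least $2\epsilon|X|\ge\frac32\epsilon n$. By Lemma~\ref{lem:read}, it exceeds $\epsilon n/2\ge|V\setminus X|$ except w.p.\ $e^{-\epsilon^2\theta/4}$. The attacker therefore wins w.p.\ at most $ne^{-2\epsilon^2\theta}+e^{-\epsilon^2\theta/4}\le1/n$.
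\end{proof}

\section{Dictatorial Networks}

We now prove Theorem~\ref{thm:dictator}. The graph consists of many trees, called blocks, which act as majority formulas. Each block observes the leaves of the other blocks, extracts the color of the highest-priority leaf among the first ones to be colored, and passes this color to a long path. A few seeds can disturb only a few blocks.

There are two difficulties. First, seeds may be placed inside the formulas, so a formula must handle more inputs than it has nodes. We achieve this by hashing. Second, edges are undirected, so a colored observer disturbs the leaves it observes. We prevent widespread disturbance by adding slightly shorter paths to leaves that observe nothing.

\paragraph{Formulas.} An \emph{input} assigns a value in $\{-1,0,1\}$ to each element of a ground set. Elements with nonzero value are \emph{active}. A \emph{formula} is a rooted tree whose leaves are labeled by subsets of the ground set. The arguments of a leaf are the values of the elements in its label. The arguments of any other node are the values of its children.

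A node has value $0$ if all its arguments are $0$. Otherwise its value is the sign of their sum, and a zero sum may be resolved as either $+1$ or $-1$. The formula \emph{outputs} $c$ if the root has value $c$ however the ties are resolved.

The next lemma is the recursion of Hirt and Maurer~\cite{HM}.

\begin{lemma}\label{lem:select}
For every finite set $J$ with $|J|\ge2$, the leaves of the complete ternary tree of depth $\lceil\log_{3/2}|J|\rceil$ can be labeled by two-element subsets of $J$ so that the following holds. If $i\in J$ and all leaves whose label contains $i$ have the same value $c\ne0$, then the root has value $c$, whatever the values of the other leaves. The tree has at most $3|J|^3$ leaves.
\end{lemma}
\begin{proof}
Label the root by $J$. If a node has a label $J'$ with $|J'|\ge3$, split $J'$ into three parts as equal as possible, and label the children by the complements of these parts in $J'$. A label of size two is passed to all three children. The nonnegative integer $|J'|-2$ shrinks to at most two thirds of its value at each level, so the leaves are labeled by pairs. If the label of a node contains $i$, then so do the labels of at least two of its children. The claim follows by induction from the leaves.
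\end{proof}

We call this the \emph{selection tree} for $J$.

Suppose now that the elements of the ground set have distinct \emph{numbers} in $\{1,\dots,2^k-1\}$, and \emph{ranks} in $\{0,\dots,3k\}$. For a nonzero input, the \emph{leading} elements are the active elements of largest rank. The \emph{top} element is the leading element with the largest number. A prime $p$ \emph{separates} the input if the numbers of the leading elements are distinct modulo $p$.

\begin{lemma}\label{lem:decoder}
For large $k$ there is a rooted tree with $\mathcal{O}(k^{20})$ nodes, with all leaves at depth $2k$, that has the following property. For every ground set as above and every prime $p\le k^5$, its leaves can be labeled so that the resulting formula outputs the value of the top element on every nonzero input separated by $p$.
\end{lemma}
\begin{proof}
Fix a rank $r$. For $0\le i<k^5$, let \emph{bucket} $i$ consist of the elements of rank $r$ whose number has remainder $i$ modulo $p$. Let $E_{i,b}$ be the set of its elements whose $b$-th least significant bit is one.

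For two buckets $i\ne j$, let $f_0$ be a leaf with empty label. For $1\le b\le k$, let $f_b$ be a node with five children: $f_{b-1}$, two leaves labeled $E_{i,b}$, and two leaves labeled $E_{j,b}$.

Suppose that bucket $i$ has exactly one active element, with number $u$ and value $c$. Suppose also that bucket $j$ has at most one, with number $u'<u$, where we set $u'=0$ if there is none. Let $b^*$ be the most significant bit in which $u$ and $u'$ differ. At $f_{b^*}$, the four new leaves contribute $2c$, so $f_{b^*}$ has value $c$. At every later node they contribute $0$ or $4c$. Hence $f_k$ outputs $c$.

Substitute these formulas into the selection tree for the buckets, and call the result $F_r$. It outputs $0$ if no element of rank $r$ is active. By Lemma~\ref{lem:select}, it outputs the value of the top element if that element has rank $r$ and $p$ separates the input.

For ranks $r>r'$, form a node whose children are two copies of $F_r$ and one copy of $F_{r'}$. On a separated input, it outputs the value of the top element whenever that element has rank $r$ or $r'$. Substituting these formulas into the selection tree for the ranks gives the desired formula.

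It has $\mathcal{O}(k^3\cdot k^{15}\cdot k)$ leaves and depth $k+\mathcal{O}(\log k)$, and its shape depends only on $k$. A node with one child copies that child, so we can subdivide edges to put all leaves at depth $2k$.
\end{proof}

We call this formula a \emph{decoder}.

\paragraph{The blocks.} The graph has $k^4$ blocks, indexed by $J=\{1,\dots,k^4\}$. Assign distinct primes $p_g\le k^5$ to the blocks $g\in J$. Each block starts as a copy of the selection tree for $J$, whose leaves we call \emph{junctions}. Below each junction we attach:
\begin{itemize}
\item two copies of the decoder tree, whose roots are children of the junction and whose leaves are called \emph{sensors};
\item a path of length $2k$ starting at the junction, whose last node is called a \emph{reporter}.
\end{itemize}
So far there are $\mathcal{O}(k^4\cdot k^{12}\cdot k^{20})\le k^{37}$ nodes. Divide the remaining nodes as evenly as possible into $k^4$ paths, called \emph{tails}, and attach one tail above the root of each block.

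Give sensors \emph{height} $0$, and let the height increase by one along each edge going up. Junctions then have height $2k+1$, and reporters have height $1$. Sensors and reporters together are the \emph{terminals}.

For a node $v$, let $\tau(v)$ be its distance within its block to the nearest terminal, and let $\Lambda(v)$ be the set of terminals of the block at that distance. If $v$ is in a decoder, then $\Lambda(v)$ is the set of sensors below $v$, because every reporter is more than $2k$ steps away. For any other $v$, it is the set of reporters below $v$. Here a node counts as being below itself.

\paragraph{Numbers and ranks.} Give the terminals distinct numbers in $\{1,\dots,2^k-1\}$. Draw each block in the plane. The rank of a terminal $y$ is the maximum of $\tau(v)$ over the nodes $v$ outside the tail for which $y$ is the leftmost element of $\Lambda(v)$. The node $v=y$ qualifies, and all ranks are at most $3k$.

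\begin{lemma}\label{lem:rank}
For every node $v$, exactly one element of $\Lambda(v)$ has the largest rank in $\Lambda(v)$.
\end{lemma}
\begin{proof}
A tail node has the same set $\Lambda$ as the root of its block, so we may assume that $v$ is outside the tail. The leftmost element of $\Lambda(v)$ has rank at least $\tau(v)$. Conversely, let $y\in\Lambda(v)$ have rank at least $\tau(v)$, witnessed by $v'$. Both $v$ and $v'$ are above $y$, and $v'$ is at least as far from $y$ as $v$ is. So $v$ is below $v'$, and all of $\Lambda(v)$ is at distance $\tau(v')$ from $v'$. Thus $\Lambda(v)\subseteq\Lambda(v')$, and $y$ is the leftmost element of $\Lambda(v)$.
\end{proof}

\paragraph{Edges between blocks.} Consider a junction of block $g$ with label $\{g_1,g_2\}$. Label its two decoders as in Lemma~\ref{lem:decoder}, using the prime $p_g$. The ground set consists of all terminals of the blocks in $\{g_1,g_2\}\setminus\{g\}$. Join every sensor to all terminals in its label.

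This completes the graph, whose maximum degree is at most $k^{40}$. Every index occurs at some junction of each block, and every element of a ground set occurs in some label of its decoder. So the graph is connected.

\begin{proof}[Proof of Theorem~\ref{thm:dictator}]
Let $1\le|S|\le k$, and let $\tau=\min_{s\in S}\tau(s)$. Edges between blocks join only terminals. Hence no terminal is colored before round $\tau$, and the terminals colored in round $\tau$ form the union of the sets $\Lambda(s)$ over the seeds with $\tau(s)=\tau$. These sets are disjoint, since a terminal has only one node at distance $\tau$ above it. Each of their elements thus has a unique nearest seed and carries its color.

Regard the values of the terminals after round $\tau$ as an input. Let $y^*$ be its top element, let $s^*$ be the nearest seed of $y^*$, and let $g^*$ be their block. All three depend only on $S$. Let $c$ be the color of $s^*$. We show that $s^*$ is a dictator.

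Call a block $g$ \emph{bad} if one of the following holds:
\begin{enumerate}
\item[(1)] it contains a seed;
\item[(2)] $g$ occurs in the label of a junction that has an active sensor below it;
\item[(3)] $p_g$ does not separate the input.
\end{enumerate}
These conditions also depend only on $S$. At most $k$ blocks satisfy (1). An active sensor has a seed in its own decoder, so at most $k$ junctions have an active sensor, and at most $2k$ blocks satisfy (2). By Lemma~\ref{lem:rank}, there are at most $k$ leading elements. The difference of the numbers of any two of them has fewer than $k$ prime divisors, so at most $k^3/2$ blocks satisfy (3). Altogether at most $k^3$ blocks are bad.

Let $g$ be a block that is not bad. As it has no seed, it is entirely uncolored after round $\tau$. As (2) fails, no active sensor has a terminal of $g$ in its label. Hence the colored neighbors of a sensor of $g$ are exactly the active elements of its own label, and the reporters of $g$ have no colored neighbors. After round $\tau+1$, every sensor of $g$ therefore has its formula value, and all reporters of $g$ are still uncolored.

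Colors enter the block only through terminals, and each edge of the block changes the height by one. So a node of height $h$ cannot be colored before round $\tau+1+h$. In that round, a non-terminal of height $h$ can see colors only at its children. Its value after round $\tau+1+h$ is thus obtained by the formula rule from the values of its children after round $\tau+h$. In other words, the block is evaluated as a formula, one level per round, with arbitrary values on the paths from the reporters.

Consider a junction of $g$ whose label contains $g^*$. Since $g^*\ne g$, the ground set of its decoders contains $y^*$. The restriction of the input to this ground set has top element $y^*$ and is separated by $p_g$. By Lemma~\ref{lem:decoder}, both decoders output $c$. They outvote the path from the reporter, so the junction has value $c$. By Lemma~\ref{lem:select}, the root of block $g$ takes color $c$, and its whole tail follows.

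This holds for every coloring of $S$ and every resolution of ties. The number of nodes that are not in the tail of such a block is at most $k^{37}+k^3\lceil n/k^4\rceil\le2n/k$.
\end{proof}

\section{Conclusion}

For random seeds, we determined the critical value of $\log(1/\alpha)$ up to a factor $1+o(1)$, for every degree bound $3\le\Delta=o(n)$. For chosen seeds in connected graphs, we showed that the worst-case requirement is polynomial, but its exponent in $n$ remains open between $1/40$ and $1/2$. Smaller decoders would improve the lower bound. It would also be interesting to know whether a constant number of chosen seeds suffices in all connected planar graphs, with no bound on the degrees.

Our upper bounds use fair tie-breaking, and the graph of Theorem~\ref{thm:dictator} relies on synchronous rounds. We do not know whether dictatorial networks exist when nodes update at independent random times.

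\end{document}
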